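\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Th}{Theorem}
\newtheorem{Lemma}[Th]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\pp}{\mathcal{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cB}{\overline{B}}
\renewcommand{\epsilon}{\varepsilon}

\allowdisplaybreaks

\begin{document}

\title{Inconsistency of Wasserstein $k$-NN classifiers\\ under the Pitman--Yor process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Probability measures can be classified by a vote among their $k$ nearest neighbors ($k$-NN) in a Wasserstein distance. This classifier is not universally consistent, but in the known counterexamples the measures are drawn from distributions built for the purpose. We show that it fails completely under a standard model of random measures: the Pitman--Yor process with any positive discount, on a cube of any dimension. Every deterministic labeling can be changed on a set of arbitrarily small probability so that the error of the classifier tends to one, although the Bayes risk is zero. One labeling does this for all orders $p\geq 1$ of the distance and all numbers of neighbors $k_n=o(n)$. The same is true of the normalized stable, inverse Gaussian and generalized gamma processes. The main step is to find sets of probability close to one whose Lebesgue density in the Wasserstein space is zero almost everywhere. We obtain them by counting close pairs of atoms.
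\\
2020 Math Subject Classification: 62H30, 60G57, 28A15
\end{abstract}

\section{Introduction}
Let $X=(0,1)^d$ and let $\pp(X)$ be the set of Borel probability measures on $X$. For $p\in[1,\infty)$, the Wasserstein space $\W_p(X)$ is the set $\pp(X)$ with the metric
\[
    W_p(\mu,\nu)=\inf_{\chi}\Big(\int_{X\times X}|x-y|^p\,d\chi(x,y)\Big)^{1/p},
\]
where $\chi$ runs over the couplings of $\mu$ and $\nu$; see~\cite{Villani}. This metric is a common way to compare weighted point clouds. A document, for instance, becomes a measure once its words are embedded in a Euclidean space and weighted by their frequencies, and it can then be given the label of the documents closest to it~\cite{Kusner}.

We study binary classification with deterministic labels. A problem consists of a probability distribution $\rho$ on $\pp(X)$ and a Borel set $L\subseteq\pp(X)$, the label of $\mu$ being $Y(\mu)=\one_L(\mu)$. We observe independent draws $\mu_1,\dots,\mu_n$ from $\rho$ together with their labels. The \emph{$k_n$-NN classifier} $\widehat Y_n$ assigns to $\mu$ the majority label among the $k_n$ sample points nearest to $\mu$ in $W_p$. Equal distances are ordered by sample index, and a tied vote may be settled in any way. The error probability is
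\[
    R_n=\rho\{\mu \mid \widehat Y_n(\mu)\neq Y(\mu)\}.
\]
The Bayes risk is zero, so the classifier is consistent when $\E[R_n]\to0$.

In a Euclidean space, consistency holds for every problem if $k_n\to\infty$ and $k_n/n\to0$~\cite{Stone}. In a separable metric space it holds, for the same $k_n$, under the \emph{differentiation condition}~\cite{CG,CD}. In our setting this condition reads
\begin{equation}\label{eq:diff}
    \lim_{r\downarrow0}\frac{\rho(L\cap\cB_p(\mu,r))}{\rho(\cB_p(\mu,r))}=\one_L(\mu)\qquad\text{for $\rho$-a.e.\ }\mu,
\end{equation}
where $\cB_p(\mu,r)$ is the closed $W_p$-ball.

The main theorem of Ponnoprat~\cite{Ponnoprat} states that, for each $p\geq1$, there is a problem on $\W_p((0,1))$ for which the $k_n$-NN classifier is inconsistent. Such a statement leaves open whether the failure can happen under a distribution $\rho$ that anyone would use as a model. We show that it happens under the Pitman--Yor process, a standard model for frequencies that obey a power law, such as those of words~\cite{Teh}. Under this process the limit in~\eqref{eq:diff} can be $1-\one_L(\mu)$, and the classifier is then wrong with probability tending to one.

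\subsection{Prior work}
The argument in~\cite{Ponnoprat} takes $k_n=\sqrt n$ and aims at a limiting error of at least $1/2$. As written in the arXiv version, it has a gap. Its distribution is purely atomic, so each test point eventually has more than $k_n$ copies in the sample and is classified correctly. The theorem is nevertheless true, and it is contained in the case $d=1$ of Theorem~\ref{th:main} below. The same paper gives positive results on several subspaces of Wasserstein spaces; see~\cite{HFM} for related work on Gromov--Wasserstein distances.

Counterexamples in Hilbert space, based on a construction of Preiss, appear in~\cite{CG,CKP}. Pestov~\cite{Pestov} recently extended this construction to every complete separable metric space that is not $\sigma$-finite dimensional in the sense of Nagata. Given such a space and a sequence $k_n$, he builds a distribution under which the error does not converge to the Bayes risk. This determines the spaces on which a counterexample exists, but it does not decide whether a given distribution is one.

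The results closest to ours concern Gaussian measures. Preiss~\cite{Preiss} found a Gaussian measure on a Hilbert space and a set of positive measure whose density is zero almost everywhere. Preiss, Riss and Ti\v{s}er~\cite{PRT} made the convergence uniform in the center of the ball, and the meaning of this for nearest neighbors is pointed out in~\cite{GPWW}. We take from these works the idea of looking for a law of large numbers that most points of a small ball violate. Their constructions choose the covariance of the Gaussian measure, whereas our distribution is prescribed and has no linear structure. We know of no earlier counterexample whose distribution is a standard random probability measure.

\subsection{The main results}\label{sec:main}
Fix $\alpha\in(0,1)$ and a probability measure $H$ on $X$ whose density lies between two positive constants. Take a Poisson process $\{(w_i,y_i)\}_{i\in\N}$ on $(0,\infty)\times X$ with intensity
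\[
    \Lambda(dw,dy)=\alpha w^{-1-\alpha}\,dw\,H(dy),
\]
and put
\[
    \xi=\sum_i w_i\delta_{y_i},\qquad S=\xi(X),\qquad \bar\xi=\xi/S .
\]
Since $\alpha<1$, the total $S$ is almost surely finite.

\begin{Def}
A \emph{tilted stable law} is a distribution on $\pp(X)$ of the form
\[
    \rho(A)=\E[h(S)\one_A(\bar\xi)],
\]
where $h:(0,\infty)\to[0,\infty)$ is a locally bounded Borel function with $\E[h(S)]=1$.
\end{Def}

These are Poisson--Kingman models in the sense of~\cite{Pitman}. The choice $h(S)\propto S^{-\theta}$, with $\theta>-\alpha$, gives the Pitman--Yor process with discount $\alpha$, concentration $\theta$ and base measure $H$~\cite{PY}. The choice $h=1$ gives the normalized stable process. The choice $h(S)\propto e^{-bS}$, with $b>0$, gives the normalized generalized gamma process~\cite{LMP}, which for $\alpha=1/2$ is the normalized inverse Gaussian process.

\begin{Th}\label{th:main}
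Let $d\geq1$ and let $\rho$ be a tilted stable law on $\pp((0,1)^d)$. For every Borel set $L_0$ and every $\epsilon>0$, there is a Borel set $L$ with $\rho(L\triangle L_0)<\epsilon$ such that the following hold for all $p\in[1,\infty)$.
\begin{enumerate}
    \item[(i)] For $\rho$-a.e.\ $\mu$,
    \[
        \lim_{r\downarrow0}\frac{\rho(L\cap\cB_p(\mu,r))}{\rho(\cB_p(\mu,r))}=1-\one_L(\mu).
    \]
    \item[(ii)] For every sequence of positive integers with $k_n/n\to0$, the $k_n$-NN classifier with distance $W_p$ and labels $\one_L$ satisfies $\E[R_n]\to1$. If also $k_n/\log n\to\infty$, then $R_n\to1$ almost surely.
\end{enumerate}
\end{Th}

Thus the distribution of the measures is given in advance, only the labels are chosen, and they depend on neither $p$ nor $k_n$. The limiting error is the largest possible. Theorem~\ref{th:main} is deduced from the following statement, which takes up most of the paper.

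\begin{Th}\label{th:density}
For every tilted stable law $\rho$, there are Borel sets $A_1\subseteq A_2\subseteq\cdots$ with $\rho(A_K)\to1$ such that, for all $K\in\N$ and $p\in[1,\infty)$,
\[
    \lim_{r\downarrow0}\frac{\rho(A_K\cap\cB_p(\mu,r))}{\rho(\cB_p(\mu,r))}=0\qquad\text{for $\rho$-a.e.\ }\mu.
\]
\end{Th}

The sets $A_K$ are explicit. Their main requirement is that, at every small scale, the number of \emph{twins} (close pairs of atoms of similar weight) is near its mean. The idea of the proof is as follows. If a measure is close to $\mu$, the two atoms of a twin are usually transported to the same atom of $\mu$, so merging them reduces the cost by convexity. If the number of twins is typical, a few of them can be merged with almost no change in likelihood. Hence the part of a ball that lies in $A_K$ is not much heavier than a slightly smaller ball, and that ball turns out to be negligible.

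Section~\ref{sec:prelim} introduces the moves that we perform on atoms and the sets $A_K$. In Section~\ref{sec:balls} we estimate how the mass of a ball varies with its radius. Theorem~\ref{th:density} is proved in Section~\ref{sec:density} and Theorem~\ref{th:main} in Section~\ref{sec:knn}. Two lemmas on Poisson processes are proved in Appendix~\ref{sec:appendix}.

\section{Notations}
We put $\beta=1/\alpha$ and $\sigma=1/(12d)$. The open Euclidean ball is $B(y,r)$. An \emph{atom} of $\xi$ is a point $a=(w,y)$ of the Poisson process. Its \emph{weight} is $w$ and its \emph{mass} is $w/S$. The set of ordered $i$-tuples of distinct atoms is $\xi^{(i)}$, and $\xi-\ba+\bb$ is the result of replacing the atoms $\ba$ by the atoms $\bb$. For $K\in\N$ and an event $\cE$, we write
\[
    \pr_K(\cE)=\E\big[h(S)\one_{\{1/K\leq S\leq K\}}\one_{\cE}\big],
\]
and $\E_K$ denotes integration against $\pr_K$. Positive constants $c,C$ may change from line to line, and depend only on $\alpha,d,H,h,p$ and $K$. We write $u\asymp v$ if $cv\leq u\leq Cv$. Note that $\pr_K\leq C\pr$.

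When $J$ is a power of $2^d$, the \emph{$J$-cells} are the $J$ cubes of side $J^{-1/d}$ that partition $X$. The \emph{core} of a cell $Q$ is the concentric cube whose side is three times smaller, and $Q^*$ is the union of $Q$ and the cells touching it.

\section{Preliminary results}\label{sec:prelim}
We will compare the probabilities of two events by counting the moves that lead from one to the other. This is the switching method of combinatorics (see, for example,~\cite{MW}). For a Poisson process the counting is done by the multivariate Mecke equation~\cite[Theorem~4.4]{LP}: for every measurable $f\geq0$,
\begin{equation}\label{eq:mecke}
    \E\sum_{\ba\in\xi^{(i)}}f(\ba,\xi-\ba)=\int\E[f(\ba,\xi)]\,\Lambda^i(d\ba).
\end{equation}

\begin{Lemma}\label{lem:switch}
Let $\Gamma(\ba,d\bb)$ be a kernel that sends $i$-tuples of atoms to $j$-tuples with the same total weight. Suppose that $\int\Lambda^i(d\ba)\Gamma(\ba,d\bb)\leq\pi(\bb)\Lambda^j(d\bb)$. Then, for every measurable $f\geq0$,
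\[
    \E_K\sum_{\ba\in\xi^{(i)}}\int f(\bb,\xi-\ba+\bb)\,\Gamma(\ba,d\bb)\leq\E_K\sum_{\bb\in\xi^{(j)}}\pi(\bb)f(\bb,\xi).
\]
\end{Lemma}
\begin{proof}
The move does not change $S$, so the density of $\pr_K$ can be absorbed into $f$, and it suffices to treat $\E$. By~\eqref{eq:mecke}, the left side is $\iint\E[f(\bb,\xi+\bb)]\,\Lambda^i(d\ba)\Gamma(\ba,d\bb)$ and the right side is $\int\E[f(\bb,\xi+\bb)]\,\pi(\bb)\Lambda^j(d\bb)$.
\end{proof}

\begin{Def}
Let $M$ be a power of $2$, and put
\[
    w_M=M^{-\beta},\qquad g_M=M^{-5/(3d)},\qquad \varrho_M=M^{-4/(3d)}.
\]
An \emph{$M$-twin} is an unordered pair of atoms $(w_1,y_1),(w_2,y_2)$ with $w_1,w_2\in[w_M,2w_M]$ and $g_M\leq|y_1-y_2|\leq2g_M$. Its \emph{barycenter} is $\bar y=(w_1y_1+w_2y_2)/(w_1+w_2)$.
\end{Def}

Lemma~\ref{lem:switch} will be applied to three kernels.
\begin{itemize}
    \item \emph{Splitting.} An atom $(w,y)$ becomes the pair $(w-u,y),(u,y')$ at rate $\one_{\{u\leq w/2\}}\Lambda(du,dy')$. Since $w^{-1-\alpha}\leq(w-u)^{-1-\alpha}$, we can take $\pi=1$.
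    \item \emph{Shifting.} Two atoms are translated by a common vector, uniformly distributed in a fixed ball. Outcomes that leave $X$ are discarded. By the bounds on the density of $H$, we can take $\pi=C$.
    \item \emph{Merging.} An $M$-twin becomes the atom $(w_1+w_2,\bar y)$. Each of its two orderings has rate $1/2$. We let $\pi_M$ be the exact density of the image measure with respect to $\Lambda$.
\end{itemize}
The substitution $(w_1,w_2,y_1,y_2)\mapsto(w_1+w_2,w_2,\bar y,y_1-y_2)$ preserves Lebesgue measure. Integrating over $w_2$ and $y_1-y_2$ therefore gives
\begin{equation}\label{eq:pi}
    \pi_M\leq Cw_M^{-\alpha}g_M^d=CM^{-2/3},
\end{equation}
and $\pi_M$ vanishes on atoms whose weight is outside $[2w_M,4w_M]$. Let $T_M$ be the number of $M$-twins of $\xi$, and let $\Sigma_M=\sum_a\pi_M(a)$, the sum being over all atoms of $\xi$. By~\eqref{eq:mecke}, these two variables have the same mean. For large $M$ it satisfies
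\[
    \tau_M:=\E[T_M]=\E[\Sigma_M]\asymp M^2g_M^d=M^{1/3}.
\]

\begin{Def}\label{def:regular}
We say that $\xi$ is \emph{$M$-regular} if
\begin{itemize}
    \item $|T_M-\tau_M|\leq M^{-1/8}\tau_M$ and $\Sigma_M\leq(1+M^{-1/8})\tau_M$;
    \item no atom belongs to two $M$-twins;
    \item no ball of radius $M^{-1/d}$ contains more than $\log M$ atoms of weight at least $w_M$.
\end{itemize}
We let $A_K$ be the event that $1/K\leq S\leq K$ and $\xi$ is $M$-regular for every power of two $M\geq K$.
\end{Def}

\begin{Lemma}\label{lem:regular}
Almost surely, $\xi$ is $M$-regular for all large $M$.
\end{Lemma}

By the law of large numbers, the number of atoms of mass greater than $u$ is almost surely asymptotic to $(Su)^{-\alpha}$ as $u\downarrow0$. So $S$, and with it $\xi$, is almost surely a Borel function of $\bar\xi$. We may therefore regard $A_K$ as a Borel subset of $\pp(X)$. These sets increase, and $\rho(A_K)\to1$ by Lemma~\ref{lem:regular}.

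We also need some properties of the center of a ball. Let $\xi_0$ be a realization of $\xi$, let $\mu=\bar\xi_0$, and define
\[
    \Phi(\xi)=W_p^p(\mu,\bar\xi),\qquad Z(s)=\pr_K(\Phi\leq s),\qquad\gamma=\beta+p/d>1.
\]

\begin{Def}
A $J$-cell $Q$ is \emph{marked} if $\xi_0$ has an atom of weight at least $J^{-\beta}$ in the core of $Q$, and $\xi_0(Q^*)\leq3J^{-\beta}$. A point $y\in X$ is \emph{$M$-clean} if $B(y,\varrho_M)\subseteq X$ and there is a point $z$ such that
\[
    \xi_0\big(B(y,\varrho_M)\setminus\{z\}\big)\leq M^{-1/12}w_M .
\]
\end{Def}

\begin{Lemma}\label{lem:center}
Fix $p$ and $K$. For $\pr_K$-a.e.\ $\xi_0$, the following hold for all large $J$, $M$ and $t$.
\begin{enumerate}
    \item[(a)] At least $cJ$ of the $J$-cells are marked.
    \item[(b)] The points of $X$ that are not $M$-clean can be covered by $CM^{1-\sigma}$ balls of radius $M^{-1/d}$.
    \item[(c)] $Z(t^{1-\gamma})\geq\exp(-Ct\log t)$.
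\end{enumerate}
\end{Lemma}

Lemmas~\ref{lem:regular} and~\ref{lem:center} are proved in Appendix~\ref{sec:appendix}.

\section{The mass of a small Wasserstein ball}\label{sec:balls}
In this section and the next, we fix $p$, $K$ and a center $\mu=\bar\xi_0$ such that $1/K\leq\xi_0(X)\leq K$ and the conclusions of Lemma~\ref{lem:center} hold. We only consider $\xi$ with $1/K\leq S\leq K$, so weights and masses differ by a factor of at most $K$. We write
\[
    s=t^{1-\gamma},\qquad\kappa=t^{-\gamma},\qquad D=t^{1/(60dp(6d+5p))},
\]
and all statements are for large $t$. Informally, the ball $\{\Phi\leq s\}$ pins down about $t$ atoms, each at cost $\kappa$, and $D$ is the precision to which we work.

Choose an optimal coupling of $\bar\xi$ and $\mu$, measurably in $\xi$~\cite[Corollary~5.22]{Villani}. It sends each atom $a=(w,y)$ to a \emph{target} $\nu_a$, which is a measure of total mass $w/S$. We have
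\[
    \sum_a\nu_a=\mu,\qquad\Phi(\xi)=\sum_ae_a,\qquad\text{where } e_a=\int|x-y|^p\,d\nu_a(x).
\]
We call $e_a$ the \emph{share} of $a$. After a move, we bound $\Phi$ from above by reusing the old targets.

The first lemma shows that a slight decrease of the radius removes almost all of the mass.

\begin{Lemma}\label{lem:lower}
$Z(s-D^2\kappa)\leq2^{1-D}Z(s)$.
\end{Lemma}
\begin{proof}
By iteration, it suffices to show that $Z(s'-D\kappa)\leq Z(s')/2$ for all $s'\leq s$. Choose $J$ with $J^{-\gamma}\asymp D^{1/2}\kappa$. Then $J\to\infty$ and $J=o(t)$, so $s=o(J^{1-\gamma})$.

In each marked $J$-cell $Q$, fix a point $z_Q$ of the core with $\mu(\{z_Q\})\geq J^{-\beta}/K$. Let $B_Q=B(z_Q,\lambda J^{-1/d})\subseteq Q$, where the constant $\lambda<1/3$ is chosen below. Say that $\xi$ \emph{misses} $Q$ if $\bar\xi(B_Q)<J^{-\beta}/(2K)$. In that case, the transport into $z_Q$ costs at least $\lambda^pJ^{-\gamma}/(2K)$. Hence any $\xi$ with $\Phi(\xi)\leq s$ misses only $o(J)$ marked cells.

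Let $\xi^Q$ be obtained from $\xi$ by giving the atoms in $Q$ new independent locations with law $H(\,\cdot\mid Q)$. This preserves $\pr$ and $S$, and hence $\pr_K$. Suppose that $\Phi(\xi)\leq s'-D\kappa$. For all but $o(J)$ marked cells $Q$, the shares of the atoms in $Q$ add up to at most $J^{-\gamma}$. For such a cell, mass sent outside $Q^*$ travels at least $J^{-1/d}$, so
\[
    \bar\xi(Q)\leq\mu(Q^*)+J^{-\gamma}J^{p/d}\leq(3K+1)J^{-\beta}.
\]
It follows that
\[
    \Phi(\xi^Q)\leq\Phi(\xi)+2^{p-1}\big(J^{-\gamma}+\bar\xi(Q)(\sqrt d\,J^{-1/d})^p\big)\leq\Phi(\xi)+CJ^{-\gamma}\leq s'.
\]
Given $\xi$, the expected new mass of $B_Q$ is at most $C\lambda^dJ^{-\beta}$. If $\lambda$ is small enough, Markov's inequality shows that $\xi^Q$ misses $Q$ with probability at least $1/2$. Summing over the marked cells and using Lemma~\ref{lem:center}(a), we obtain
\[
    cJ\,Z(s'-D\kappa)\leq\sum_Q\pr_K(\Phi(\xi)\leq s'\text{ and $\xi$ misses }Q)\leq o(J)\,Z(s'),
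\]
uniformly in $s'\leq s$.
\end{proof}

For a bound in the opposite direction, we need a move that lowers the cost.

\begin{Lemma}\label{lem:split}
There is a constant $c_1\in(0,1)$ with the following property. Suppose that an atom $(w,y)$ sends mass at least $q>0$ to points at distance at least $\ell$ from $y$. Then $c_1q\leq w/2$, and there is a set $V\subseteq X\cap B(y,\ell)$ with $H(V)\geq c\ell^d$ such that splitting off any atom $(u,y')\in[c_1q/2,c_1q]\times V$ lowers $\Phi$ by at least $cq\ell^p$. These splittings have total rate at least $cq^{-\alpha}\ell^d$.
\end{Lemma}
\begin{proof}
Cover the unit sphere by $N_d$ sets of diameter at most $1/4$, and put $c_1=1/(2KN_d)$. Since $q\leq Kw$, we have $c_1q\leq w/2$. The target contains a part $\nu'$ of mass at least $q/N_d$, carried by points $x$ with $|x-y|\geq\ell$ whose directions $v_x=(x-y)/|x-y|$ lie in one of these sets. Let $v$ be one of these directions. Then $y+\ell v/2\in X$ by convexity, and we take $V=X\cap B(y+\ell v/2,\ell/8)$. For such $x$ and for $y'\in V$,
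\[
    |x-y'|\leq|x-y-\ell v_x/2|+\ell/8+\ell/8=|x-y|-\ell/4 ,
\]
so $|x-y'|^p\leq|x-y|^p-(\ell/4)^p$. As $u/S\leq q/N_d$, a fraction of $\nu'$ can serve as the target of the new atom. This saves at least $(u/K)(\ell/4)^p$. The total rate is $(2^\alpha-1)(c_1q)^{-\alpha}H(V)$.
\end{proof}

\begin{Lemma}\label{lem:upper}
$Z(s+\kappa/D)\leq CZ(s)$.
\end{Lemma}
\begin{proof}
This time choose $J$ with $J^{-\gamma}\asymp D^{-1/2}\kappa$, so that $J\asymp tD^{1/(2\gamma)}$. Call an atom \emph{visible} if its weight is at least $c_1J^{-\beta}/2$. Call a marked $J$-cell \emph{active} if $\xi$ has exactly one visible atom in it, and this atom lies in the core and has weight at least $6K^2J^{-\beta}$. Under $\pr$, marked cells are active independently, each with probability at least $c$. Outside an event of probability $e^{-cJ}$, there are thus at least $cJ$ active cells.

The visible atom of an active cell $Q$ has mass at least $6KJ^{-\beta}$, while $\mu(Q^*)\leq3KJ^{-\beta}$. So Lemma~\ref{lem:split} applies to it with $q=J^{-\beta}$ and $\ell=J^{-1/d}/3$. The resulting splittings have total rate at least $c$ and lower $\Phi$ by at least $cJ^{-\gamma}\geq\kappa/D$. Each leaves exactly two visible atoms in $Q$.

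Apply Lemma~\ref{lem:switch} to the splitting kernel. Let $f(\bb,\xi)$ be the indicator that $\Phi(\xi)\leq s$ and that $\bb$ lists all the visible atoms of some cell. At most $2J$ ordered pairs $\bb$ qualify, so
\[
    cJ\big(Z(s+\kappa/D)-Ce^{-cJ}\big)\leq2J\,Z(s).
\]
Finally, $e^{-cJ}=o(Z(s))$ by Lemma~\ref{lem:center}(c).
\end{proof}

The same move shows that, in most of the ball, no single atom carries much of the cost.

\begin{Lemma}\label{lem:shares}
$\pr_K(\Phi\leq s\text{ and }e_a>D^3\kappa\text{ for some atom }a)=o(Z(s))$.
\end{Lemma}
\begin{proof}
Let $\cE$ be this event, and let $N(\xi)$ count the atoms of weight at least $c_1\kappa/2$. Under $\pr$, the variable $N$ is Poisson with mean $C\kappa^{-\alpha}=o(1/\kappa)$. Hence $\pr_K(N>1/\kappa)\leq Ce^{-1/\kappa}$, which is $o(Z(s))$ by Lemma~\ref{lem:center}(c).

Suppose that $e_a>D^3\kappa$. Distances below $\kappa$ contribute at most $\kappa$ to $e_a$, and the others fall into $O(\log t)$ dyadic ranges. So $a$ sends some mass $q\leq1$ to distance at least some $\ell\in[\kappa,\sqrt d]$, with $q\ell^p\geq cD^3\kappa/\log t$. In particular $q\geq\kappa$. Lemma~\ref{lem:split} gives splittings of total rate at least $c\kappa^d$ that lower $\Phi$ by at least $D^2\kappa$. Both resulting atoms have weight at least $c_1\kappa/2$.

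In Lemma~\ref{lem:switch}, let $f(\bb,\xi)$ be the indicator that $\Phi(\xi)\leq s-D^2\kappa$, that $N(\xi)\leq1+1/\kappa$, and that both atoms of $\bb$ have weight at least $c_1\kappa/2$. With Lemma~\ref{lem:lower}, this gives
\[
    \pr_K(\cE\cap\{N\leq1/\kappa\})\leq C\kappa^{-d-2}Z(s-D^2\kappa)\leq C\kappa^{-d-2}2^{-D}Z(s)=o(Z(s)).\qedhere
\]
\end{proof}

\section{The sets $A_K$ have density zero}\label{sec:density}
We now choose the scale of the twins. Let $M$ be the largest power of $2$ with $w_M(D^5g_M)^p\geq4KD^3\kappa$. We drop the index $M$ from $w,g,\varrho,\tau,T,\Sigma$, and from the words twin and clean. Put
\[
    \Delta=D^5g,\qquad\omega=M^{-\sigma/(2p)}.
\]
Then $w\Delta^p\asymp D^3\kappa$, that is, $M^{\beta+5p/(3d)}\asymp t^\gamma D^{5p-3}$. Hence $M\geq ct^{3/5}$ and $\omega\leq Ct^{-1/(40dp)}$. By the choice of $D$,
\begin{equation}\label{eq:small}
    D^{6d+5p}\omega\to0,\qquad\text{while}\qquad\omega\geq M^{-\sigma/2}\geq M^{-1/24}.
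\end{equation}
In particular $\Delta/\varrho=D^5M^{-4\sigma}\leq M^{-\sigma}$.

\begin{Def}
A twin is \emph{clean} if its barycenter is clean. It is \emph{centered} if its barycenter is within distance $g/12$ of a point $z$ with $\mu(\{z\})\geq w/(2K)$.
\end{Def}

In the next lemma, the cost after a move is computed with the old targets. A merged atom inherits the sum of two targets.

\begin{Lemma}\label{lem:cost}
Consider a twin whose two atoms have shares at most $D^3\kappa$.
\begin{enumerate}
    \item[(a)] Merging it raises the cost by at most $\kappa/D$.
    \item[(b)] If it is clean, merging it raises the cost by at most $\omega wg^p$. If it is clean and centered, merging it lowers the cost by at least $cwg^p$.
    \item[(c)] If it is clean, a proportion at least $cD^{-5d}$ of the shifts by vectors in $B(0,2\Delta)$ turn it into a centered twin in $X$, and raise the cost by at most $\kappa/D$.
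\end{enumerate}
\end{Lemma}
\begin{proof}
Let $(w_i,y_i)$, $i=1,2$, be the two atoms and let $\nu_i$ be their targets. Each $\nu_i$ has total mass in $[w/K,2Kw]$, and each share is at most $w\Delta^p/(4K)$. If $\nu'\leq\nu_i$ has total mass $q$ and $|v|\leq2\Delta$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
    \int\big||x-y_i-v|^p-|x-y_i|^p\big|\,d\nu'\leq p|v|\int(|x-y_i|+2\Delta)^{p-1}d\nu'\leq C|v|\,q^{1/p}(w\Delta^p)^{1-1/p}.
\end{equation}
Merging moves each atom by at most $2g$. By~\eqref{eq:holder}, it changes the cost by at most $Cgw\Delta^{p-1}\leq CD^{-2}\kappa$, which proves (a).

Now let the barycenter $\bar y$ be clean, with associated point $z$, and let $\nu_i'$ be the restriction of $\nu_i$ to $X\setminus\{z\}$. Separating the mass inside and outside $B(\bar y,\varrho)$, we see that the total mass $q_i$ of $\nu'_i$ satisfies
\[
    q_i\leq KM^{-1/12}w+w\Delta^p/(\varrho/2)^p\leq CM^{-\sigma}w .
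\]
On the other hand, by Markov's inequality, $\nu_i$ has mass at least $3w/(4K)$ within distance $\Delta$ of $y_i$. Therefore $|y_i-z|\leq\Delta$ and $\nu_i(\{z\})\geq w/(2K)$. Thus $|\bar y-z|\leq\Delta$, and $z$ is the only point of $B(\bar y,\varrho)$ with $\mu$-mass at least $w/(2K)$. Write
\[
    \nu_i=\frac{w_i}{S}\delta_z+\nu_i'-q_i\delta_z .
\]
Both $\nu_i'$ and $q_i\delta_z$ are dominated by $\nu_i$. For either of them, the bound in~\eqref{eq:holder} is at most
\[
    Cw\Delta^pM^{-\sigma/p}=CD^{5p}\omega^2wg^p=o(\omega wg^p).
\]
So when each atom moves by at most $2\Delta$, the change in cost is, up to $o(\omega wg^p)$, what it would be if both targets were concentrated at $z$.

With both targets at $z$, merging saves
\[
    \frac1S\Big(w_1|y_1-z|^p+w_2|y_2-z|^p-(w_1+w_2)|\bar y-z|^p\Big),
\]
which is nonnegative by convexity. If the twin is centered, then $|\bar y-z|\leq g/12$. As $|y_i-\bar y|\geq g/3$, we then have $|y_i-z|\geq g/4$, and the saving is at least $cwg^p$. This proves (b).

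For (c), take $v\in B(z-\bar y,g/12)$. This ball lies in $B(0,2\Delta)$ and fills the proportion $(24D^5)^{-d}$ of it. The shifted twin is centered and lies in $B(\bar y,\varrho)\subseteq X$. Its atoms are within $3g$ of $z$, so the cost rises by at most $Cwg^p\leq CD^{3-5p}\kappa\leq\kappa/D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:density}]
We will show that
\begin{equation}\label{eq:goal}
    \pr_K(A_K\cap\{\Phi\leq s\})=o(Z(s)).
\end{equation}
With $r=s^{1/p}$, the left side equals $\rho(A_K\cap\cB_p(\mu,r))$, and $Z(s)\leq\rho(\cB_p(\mu,r))$. For $\rho$-a.e.\ $\mu$, the assumptions of Section~\ref{sec:balls} hold for all large $K$. Since the sets $A_K$ increase, \eqref{eq:goal} implies the theorem.

Let $\cE_0$ be the event that $\Phi\leq s$, that $\xi$ is $M$-regular, and that all shares are at most $D^3\kappa$. By Lemma~\ref{lem:shares}, it is enough to prove that $\pr_K(\cE_0)=o(Z(s))$. We split $\cE_0$ into three parts.

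\medskip\noindent\emph{Step 1: almost all twins are clean.}
Let $\cE_1$ be the part of $\cE_0$ on which more than $\omega\tau$ twins are not clean. Call an atom \emph{exceptional} if its weight is at least $w$ and its location is not clean. By Lemma~\ref{lem:center}(b), an $M$-regular $\xi$ has at most $N_0=CM^{1-\sigma}\log M$ exceptional atoms. Merging a twin creates at most one more.

Apply Lemma~\ref{lem:switch} to the merging kernel. Let $f(b,\xi)$ be the indicator that $\Phi(\xi)\leq s+\kappa/D$, that $b$ is exceptional, and that $\xi$ has at most $N_0+1$ exceptional atoms. Lemma~\ref{lem:cost}(a) and~\eqref{eq:pi} give
\[
    \omega\tau\,\pr_K(\cE_1)\leq CM^{-2/3}(N_0+1)\,Z(s+\kappa/D).
\]
By Lemma~\ref{lem:upper} and~\eqref{eq:small}, $\pr_K(\cE_1)\leq CM^{-\sigma/2}(\log M)Z(s)=o(Z(s))$.

\medskip\noindent\emph{Step 2: many twins are centered.}
Let $\cE_2$ be the part of $\cE_0\setminus\cE_1$ on which fewer than $D^{-6d}\tau$ twins are centered. On $\cE_2$ there are at least $\tau/2$ clean twins. By regularity, after one of them is shifted, its two atoms belong to at most $2\log M+1$ twins. The number of centered twins is then at most $2D^{-6d}\tau$, because $D^{-6d}\tau\geq\omega\tau\geq M^{1/4}$.

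Apply Lemma~\ref{lem:switch} to the shifting kernel with the ball $B(0,2\Delta)$. Let $f(\bb,\xi)$ be the indicator that $\Phi(\xi)\leq s+\kappa/D$, that $\bb$ is a centered twin, and that $\xi$ has at most $2D^{-6d}\tau$ centered twins. Lemma~\ref{lem:cost}(c) gives
\[
    cD^{-5d}\tau\,\pr_K(\cE_2)\leq CD^{-6d}\tau\,Z(s+\kappa/D).
\]
By Lemma~\ref{lem:upper}, $\pr_K(\cE_2)\leq CD^{-d}Z(s)=o(Z(s))$.

\medskip\noindent\emph{Step 3: merging many twins.}
Let $\cE_3=\cE_0\setminus(\cE_1\cup\cE_2)$ and $m=\lceil D^{6d+5p}\rceil$. By~\eqref{eq:small}, $m\omega\to0$ and $m\leq M^{1/24}$. Given $\xi\in\cE_3$, pick $m$ of its twins independently and uniformly. With probability $1-O(m^2/\tau+m\omega)=1-o(1)$, they are distinct and clean. The number of centered ones is binomial with mean at least $D^{5p}/2$, so it is at least $D^{5p}/4$ with probability $1-o(1)$. At least $T^m/2$ of the $T^m$ sequences therefore have all these properties. Distinct twins are disjoint, so their changes in cost add. By Lemma~\ref{lem:cost}(b), merging all the twins of such a sequence lowers $\Phi$ by at least
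\[
    (cD^{5p}-m\omega)wg^p\geq cw\Delta^p\geq D^2\kappa .
\]
By~\eqref{eq:pi}, it raises $\Sigma$ by at most $CmM^{-2/3}\leq1$.

Apply Lemma~\ref{lem:switch} to the product of $m$ merging kernels, for which $\pi(\bb)=\prod_{i=1}^m\pi_M(b_i)$. Let $f$ be the indicator that $\Phi\leq s-D^2\kappa$ and $\Sigma\leq(1+M^{-1/8})\tau+1$. Since $\sum_{\bb\in\xi^{(m)}}\pi(\bb)\leq\Sigma^m$, we get
\[
    \tfrac12\big((1-M^{-1/8})\tau\big)^m\,\pr_K(\cE_3)\leq\big((1+M^{-1/8})\tau+1\big)^m\,Z(s-D^2\kappa).
\]
The ratio of the two $m$-th powers tends to $1$, because $m\leq M^{1/24}$. Hence $\pr_K(\cE_3)\leq3Z(s-D^2\kappa)$, which is $o(Z(s))$ by Lemma~\ref{lem:lower}. This proves~\eqref{eq:goal}.
\end{proof}

\section{The error of the $k_n$-NN classifier tends to one}\label{sec:knn}
By Theorem~\ref{th:density}, a small ball around a typical point is filled mostly by rare measures. We now label the space in layers, so that these rare measures vote against the center.

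\begin{proof}[Proof of Theorem~\ref{th:main}]
All the metrics $W_p$ induce the weak topology on $\pp(X)$, which is Polish, and $W_p$ increases with $p$. Call a compact set \emph{admissible} if it lies in the support of $\rho$ and in some $A_K$. Finite unions of admissible sets are admissible, and every Borel set can be approximated in measure from inside by admissible sets.

\medskip\noindent\emph{Construction of $L$.}
We build admissible sets $F_1\subseteq F_2\subseteq\cdots$ and a labeling $Y$ that is continuous on each of them. Start with $F_1=F_2$ such that $\rho(F_1)>1-\epsilon$ and $\one_{L_0}$ is continuous on $F_1$, and put $Y=\one_{L_0}$ there. Put $r_0=1$. Once $F_j$ has been labeled, choose $r_j\in(0,r_{j-1}/2)$ such that points of $F_j$ with different labels are more than $2r_j$ apart in $W_1$.

Suppose that $F_{j+1}$ has been labeled, where $j\geq1$. By compactness,
\[
    b_j=\inf_{\mu\in F_{j+1}}\rho\big(\cB_j(\mu,r_{j+1})\big)>0,
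\]
where the ball is taken in $W_j$. Let $G_j$ be the set of measures within $W_1$-distance $r_j$ of $F_j\cap\{Y=0\}$. We form $F_{j+2}$ by adding to $F_{j+1}$ an admissible subset of $G_j\setminus F_{j+1}$ with label $1$ and an admissible subset of $G_j^c\setminus F_{j+1}$ with label $0$. We take them so large that $\rho(F_{j+2}^c)\leq b_j/j$. The union of the sets $F_j$ has full measure. Put $Y=0$ outside it and $L=\{Y=1\}$. Then $\rho(L\triangle L_0)\leq\rho(F_1^c)<\epsilon$.

\medskip\noindent\emph{Proof of (i).}
Fix $p$, and let $\mu\in F_i$ be a point at which every $A_K$ has density zero in $W_p$. By Theorem~\ref{th:density}, almost every $\mu$ is such a point for some $i$. Put
\[
    U=\{\nu\mid Y(\nu)=Y(\mu)\},\qquad\psi(r)=\frac{\rho(U\cap\cB_p(\mu,r))}{\rho(\cB_p(\mu,r))}.
\]
We must show that $\psi(r)\to0$. Let $r_{j+1}<r\leq r_j$ with $j\geq\max\{i,p\}$. Suppose that $\nu\in\cB_p(\mu,r)$ lies in $F_{l+2}\setminus F_{l+1}$ for some $i\leq l\leq j$. Then $\mu\in F_l$ and $W_1(\mu,\nu)\leq r_l$, so $\nu\in G_l$ if and only if $Y(\mu)=0$. Hence $\nu\notin U$. It follows that $U\cap\cB_p(\mu,r)\subseteq F_{i+1}\cup F_{j+2}^c$. Since $\rho(\cB_p(\mu,r))\geq b_j$,
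\[
    \psi(r)\leq\frac{\rho(F_{i+1}\cap\cB_p(\mu,r))}{\rho(\cB_p(\mu,r))}+\frac1j .
\]
The right side tends to zero with $r$, because $F_{i+1}$ is admissible.

\medskip\noindent\emph{Proof of (ii).}
Keep $\mu$, $U$ and $\psi$ as above. As in~\cite{CG,CD}, we condition on the $(k_n+1)$-st neighbor. The sample is exchangeable, so the law of $\widehat Y_n(\mu)$ is unchanged if equal distances are ordered by independent uniform marks in $[0,1]$. Suppose that the $(k_n+1)$-st neighbor has distance $\zeta$ and mark $u$. The $k_n$ nearest neighbors, taken in random order, are then independent, with law proportional to the restriction of $\rho$ to the open ball of radius $\zeta$ plus $u$ times its restriction to the sphere. This measure is a convex combination of the restrictions to the open and the closed ball, and the open ball is an increasing union of closed balls. So each neighbor lies in $U$ with conditional probability at most $\sup_{r\leq\zeta}\psi(r)$.

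Given $\epsilon'\in(0,1/4]$, choose $r'>0$ with $\psi\leq\epsilon'$ on $(0,r']$. Since $\rho(\cB_p(\mu,r'))>0$ and $k_n/n\to0$, the probability that $\zeta>r'$ is exponentially small in $n$. A correct vote needs at least $k_n/2$ neighbors in $U$. The inequalities of Markov and Hoeffding give
\[
    \pr\big(\widehat Y_n(\mu)=Y(\mu)\big)\leq\pr(\zeta>r')+\min\{2\epsilon',e^{-k_n/8}\}.
\]
The left side therefore tends to zero for $\rho$-a.e.\ $\mu$, and $\E[R_n]\to1$ by dominated convergence. If $k_n/\log n\to\infty$, the bound is summable in $n$. By the Borel--Cantelli lemma and Fubini's theorem, almost surely $\rho$-a.e.\ $\mu$ is misclassified for all large $n$. Hence $R_n\to1$ almost surely.
\end{proof}

\section{Conclusion and open problems}
The inconsistency of the Wasserstein $k_n$-NN classifier does not require a specially designed distribution of measures. Under every Pitman--Yor process with positive discount and a base density bounded above and below, the labelings that drive the error to one are dense, in every dimension and simultaneously for all $p\geq1$ and all $k_n=o(n)$. These labelings are necessarily irregular, since~\eqref{eq:diff} holds at every point of the support where $\one_L$ is continuous.

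We leave three questions open.
\begin{itemize}
    \item What happens for the Dirichlet process, which corresponds to $\alpha=0$? Its weights decay geometrically, so it has too few twins for our argument.
    \item Can the convergence in Theorem~\ref{th:density} be made uniform in the center $\mu$, as it is for the Gaussian measure of~\cite{PRT}?
    \item Does Theorem~\ref{th:main} hold for standard models of random densities, such as P\'olya trees or logistic Gaussian processes?
\end{itemize}

\appendix

\section{Proofs of Lemmas~\ref{lem:regular} and~\ref{lem:center}}\label{sec:appendix}
The scales $J$ and $M$ run through geometric sequences. By the Borel--Cantelli lemma, it is enough to bound each failure probability by a constant times a negative power of the scale.

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
By~\eqref{eq:mecke}, the expected number of pairs of distinct $M$-twins with a common atom is at most $CM^3g_M^{2d}=CM^{-1/3}$. This settles the second condition of Definition~\ref{def:regular}. The expected number of ordered pairs of disjoint twins is $\tau_M^2$, so $\operatorname{Var}(T_M)\leq\tau_M+CM^{-1/3}$. By~\eqref{eq:pi}, $\operatorname{Var}(\Sigma_M)=\int\pi_M^2\,d\Lambda\leq C\tau_M$. Chebyshev's inequality shows that the first condition fails with probability at most $CM^{1/4}/\tau_M\leq CM^{-1/12}$.

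For the third condition, take $CM$ balls of radius $2M^{-1/d}$ such that every ball of radius $M^{-1/d}$ meeting $X$ lies in one of them. In each, the number of atoms of weight at least $w_M$ is Poisson with bounded mean. The failure probability is thus at most $CM(C/\log M)^{\log M}\leq C/M$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:center}]
For (a) and (b), we may assume that $\xi_0$ has law $\pr$.

(a) The atoms in $Q^*$ of weight less than $\lambda J^{-\beta}$ have expected total weight at most $C\lambda^{1-\alpha}J^{-\beta}$. For a small constant $\lambda<1$, this total is at most $J^{-\beta}$ with probability at least $1/2$. Independently of this, with probability at least $c$, there is exactly one other atom in $Q^*$, which lies in the core of $Q$ and has weight in $[J^{-\beta},2J^{-\beta}]$. So each cell is marked with probability at least $c$. There are at least $3^{-d}J$ cells whose sets $Q^*$ are disjoint. They are marked independently, and Chebyshev's inequality finishes the proof.

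(b) The points within $\varrho_M$ of the boundary of $X$ are covered by $CM^{1-1/d}$ balls of radius $M^{-1/d}$. Put $v=M^{-1/12}w_M$, and cover $X$ by $C\varrho_M^{-d}$ balls $B$ of radius $\varrho_M$. Call $B$ \emph{crowded} if the atoms in the doubled ball $2B$, apart from the heaviest, have total weight greater than $v$. Every remaining point that is not $M$-clean lies in a crowded ball.

Let $u_1,u_2,\dots$ be the weights in $2B$, each replaced by its minimum with $v$. If $B$ is crowded, then $\sum_{j\neq i}u_j\geq v$ for every $i$, so $\sum_{i\neq j}u_iu_j\geq v^2$. By~\eqref{eq:mecke}, the last sum has mean at most $(C\varrho_M^dv^{1-\alpha})^2$. The expected number of crowded balls is therefore at most
\[
    C\varrho_M^{d}v^{-2\alpha}=CM^{-4/3+2+\alpha/6}\leq CM^{5/6}.
\]
This number exceeds $M^{11/12}$ with probability at most $CM^{-1/12}$. Both $11/12$ and $1-1/d$ are at most $1-\sigma$.

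(c) Let $\Omega_J$ be the event that $1/K\leq S\leq K$, that at most $2J$ atoms have weight at least $J^{-\beta}$, and that the lighter atoms have total weight at most $\frac{2\alpha}{1-\alpha}J^{1-\beta}$. The last two bounds are twice the respective means, and Chebyshev's inequality gives $\pr_K(\Omega_J^c)\leq C/J$.

On $\Omega_J$, moving each lighter atom to the center of its $J$-cell costs at most $CJ^{1-\beta-p/d}=CJ^{1-\gamma}$. The result is a probability measure with at most $3J$ atoms. Rounding its locations and masses to a grid of mesh $J^{-C}$, for a large integer $C$, costs at most $J^{1-\gamma}$ and leaves at most $J^{C'J}$ possible outcomes. So $\Omega_J$ can be partitioned into at most $J^{C'J}$ measurable pieces, within each of which any two normalized measures satisfy $W_p^p\leq CJ^{1-\gamma}$. The pieces of $\pr_K$-measure less than $J^{-C'J-1}$ have total measure at most $1/J$. Hence, for $\pr_K$-a.e.\ $\xi_0$ and all large $J$,
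\[
    Z(CJ^{1-\gamma})\geq J^{-C'J-1}.
\]
It remains to take $J\asymp t$ with $CJ^{1-\gamma}\leq t^{1-\gamma}$.
\end{proof}

\end{document}
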